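# Total variation bounds for the lasso-type estimator in the Gaussian graphical model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yuan & Lin (2007) found the weak limit of the $\ell_1$-penalized likelihood estimator of a concentration matrix of fixed dimension $p$. For normal samples of finite size $n$, we bound the error of this approximation in total variation, which covers the selected graph jointly with the estimated entries. Let the tuning parameter be $\lambda_0/\sqrt n$, and let the concentration matrix have at most $s$ edges and eigenvalues bounded away from zero and infinity. With the penalty kept in its finite-sample form, the worst-case error has exact order $\min\{1,(p^{3/2}+\lambda_0^2s)/\sqrt n\}$ for bounded $\lambda_0$. The exact order is $\min\{1,(p^{1/2}+\lambda_0^2s)/\sqrt n\}$ when $\lambda_0^2$ lies between a large multiple of $\log n$ and $\sqrt n$. No irrepresentability condition is needed. If the nonzero entries are not too small, the approximating law may be replaced by the limit of Yuan & Lin. One of the upper bounds extends to every nonsingular covariance matrix and every nonrandom closed convex penalty.

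*Some key words:* Berry–Esseen bound; Covariance selection; Graphical lasso; Total variation; Wishart distribution.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $n,p\ge2$ and $\Sigma$ nonsingular. The graph of the concentration matrix $C=\Sigma^{-1}=(c_{ij})$ joins distinct vertices $i$ and $j$ when $c_{ij}\neq0$. The lasso-type estimator of Yuan & Lin (2007), now usually called the graphical lasso, estimates the graph and the matrix together. Their Theorem 1, modelled on Knight & Fu (2000), states that its rescaled error converges weakly to the minimizer of a penalized quadratic function with a Gaussian linear term. That theorem fixes $p$ and $C$ and gives no rate. Moreover, weak convergence does not by itself determine the probability that an entry is estimated as zero.

The closest later work is that of Hejný et al. (2026), who treat the limiting error and the convergence of the selected pattern for graphical lasso and SLOPE penalties, still with $p$ fixed. The limit theorem of Christensen et al. (2026) for concave penalties also fixes $p$. The general theory of Fan & Peng (2004) reaches only $p=o(n^{1/10})$ in this model, as Lam & Fan (2009) observe. For larger $p$, Rothman et al. (2008), Lam & Fan (2009) and Ravikumar et al. (2011) give error bounds or selection consistency. Janková & van de Geer (2015) and Ren et al. (2015) prove asymptotic normality for single entries of different, nonsparse estimators. Without a penalty, Jiang & Li (2015) and Bubeck et al. (2016) showed that a Wishart matrix of growing dimension is close to Gaussian in total variation when $p^3=o(n)$, and the latter authors showed that this order is sharp. We know of no corresponding result for the penalized estimator, whose distribution has a singular component for each incomplete graph.

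In this paper we strengthen Theorem 1 of Yuan & Lin to a finite-sample bound in total variation, and we prove matching lower bounds. Suppose that $C$ has $s$ edges and eigenvalues bounded away from zero and infinity, and that the tuning parameter $\lambda_0/\sqrt n$ satisfies $\lambda_0^2s=o(\sqrt n)$. For bounded $\lambda_0$, the approximation error then tends to zero if and only if $p^3=o(n)$. When $\lambda_0^2$ exceeds a large multiple of $\log n$, it tends to zero if and only if $p=o(n)$. When $\lambda_0^2$ exceeds a large multiple of $\log(np)$ and $s\ge1$, the graph and all off-diagonal estimates are approximated with no further restriction on $p$.

Throughout, the data are normal, the tuning parameter is nonrandom, and the variables are not rescaled by data-dependent factors. If the mean is unknown, the results apply to the usual sample covariance matrix with $n-1$ in place of $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $d_{\rm TV}$ for the total variation distance between the laws of two random elements. The symbol $\kappa$ denotes a sufficiently large constant, which may change between occurrences and depends only on its subscripts.

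## 2. METHODOLOGY

### 2·1. *Lasso-type estimator*

Put $\bar A=n^{-1}\sum_iX_iX_i'$ and $\lambda=\lambda_0/\sqrt n$, where $\lambda_0\ge0$ may depend on $n$. The estimator $\hat C$ minimizes

$$-\log|K|+\operatorname{tr}(K\bar A)+\lambda\sum_{i\ne j}|k_{ij}|\tag{1}$$

over positive definite $K$. It exists almost surely if $\lambda>0$ or $n\ge p$. Here and below, a minimizer that does not exist is given a value outside the space of matrices. The estimator is characterized by

$$\hat C^{-1}=\bar A+\lambda Z,\tag{2}$$

where $z_{ii}=0$ and, for $i\neq j$, $|z_{ij}|\le1$ with $z_{ij}=\operatorname{sign}(\hat c_{ij})$ whenever $\hat c_{ij}\ne0$.

### 2·2. *The approximating law*

Let $W$ be a centred symmetric Gaussian matrix with $\operatorname{cov}(w_{ij},w_{kl})=\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}$. Let $U_n$ be the symmetric matrix that minimizes

$$V_n(U)=\tfrac12\operatorname{tr}(U\Sigma U\Sigma)+\operatorname{tr}(UW)+\lambda_0\sum_{i\ne j}\big(|\sqrt n\,c_{ij}+u_{ij}|-|\sqrt n\,c_{ij}|\big).\tag{3}$$

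It is characterized by

$$-\Sigma U_n\Sigma=W+\lambda_0Z,\tag{4}$$

where $Z$ is as in (2), with $C+U_n/\sqrt n$ in place of $\hat C$. Retaining $\sqrt n\,c_{ij}$ in (3) allows for small entries, as in the moving-parameter analysis of Pötscher & Leeb (2009). The limit of Yuan & Lin is the minimizer of

$$V(U)=\tfrac12\operatorname{tr}(U\Sigma U\Sigma)+\operatorname{tr}(UW)+\lambda_0\sum_{i\ne j}\{u_{ij}\operatorname{sign}(c_{ij})I(c_{ij}\neq0)+|u_{ij}|I(c_{ij}=0)\}.$$

Their printed formula omits the factor $1/2$. It arises from the expansion of the logarithm, and is needed to recover the limit $-CWC$ of the maximum likelihood estimator when $\lambda_0=0$.

We study

$$D(C)=d_{\rm TV}\{\sqrt n(\hat C-C),\,U_n\}.$$

Thus every event has probabilities under $\hat C$ and under $C+U_n/\sqrt n$ that differ by at most $D(C)$. This includes all events defined by the selected graph and its signs. We write $D_0(C)$ for the corresponding distance when the diagonal entries at isolated vertices of the true graph are discarded, so that $D_0(C)\le D(C)$.

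### 2·3. *Illustration*

Let $\Sigma=I$. The off-diagonal entries of $U_n$ are $-\operatorname{sign}(w_{ij})(|w_{ij}|-\lambda_0)_+$, and they are independent for $i<j$. Theorem 1 below implies that, for every $\lambda_0$, the graph selected by (1) is within $\kappa(p^3/n)^{1/2}$ in total variation of an Erdős–Rényi graph with edge probability $\operatorname{pr}(|w_{12}|>\lambda_0)$.

This example also suggests why $p^3/n$ appears. By (2), $\operatorname{tr}(\hat C^{-1})=\operatorname{tr}(\bar A)$, which has mean $p$ and standard deviation $(2p/n)^{1/2}$. The trace of $(I+U_n/\sqrt n)^{-1}$ contains an extra positive term, approximately $\|U_n\|_F^2/n$. For bounded $\lambda_0$ this amounts to a constant multiple of $(p^3/n)^{1/2}$ standard deviations. The proof of Theorem 2 makes the comparison rigorous.

## 3. ASYMPTOTIC THEORY

The bias caused by the penalty enters through

$$b=\Sigma^{1/2}E(U_n)\Sigma^{1/2},\qquad\beta=\|b^2\|_F.$$

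LEMMA 1. *If $C$ has at most $s$ edges, then $\|b\|_F\le\lambda_0\|C\|(2s)^{1/2}$, and hence $\beta\le2\lambda_0^2\|C\|^2s$.*

For $M\ge2$ and an integer $0\le s\le p(p-1)/2$, let $\mathcal C(M,s)$ be the set of concentration matrices with at most $s$ edges and with eigenvalues in $[1/M,M]$. Let $d_i$ be the degree of vertex $i$.

THEOREM 1. (a) *For every nonsingular $\Sigma$ and every $\lambda_0\ge0$,*

$$D(C)\le\kappa\,(p^{3/2}+\beta)/\sqrt n.$$

(b) *If $C\in\mathcal C(M,s)$ and $\lambda_0^2\ge\kappa_M\log n$, then*

$$D(C)\le\kappa_M\Big\{\Big(p+\sum_id_i^2\Big)^{1/2}+\beta\Big\}\Big/\sqrt n.$$

(c) *If $C\in\mathcal C(M,s)$, $s\ge1$ and $\lambda_0^2\ge\kappa_M\log(np)$, then $D_0(C)\le\kappa_M\lambda_0^2s/\sqrt n$.*

The constant in (a) is absolute. None of the bounds requires the estimator to select the true graph.

THEOREM 2. (a) *For every $C\in\mathcal C(M,s)$ and every $\lambda_0\ge0$,*

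$$D(C)\ge\kappa_M^{-1}\min\{1,(p/n)^{1/2}\}.$$

*If also $\lambda_0\le R$, then $D(C)\ge\kappa_{M,R}^{-1}\min\{1,(p^3/n)^{1/2}\}$.*

(b) *If $\lambda_0^2\le\sqrt n$, some $C\in\mathcal C(2,s)$ satisfies $D(C)\ge\kappa^{-1}\min(1,\lambda_0^2s/\sqrt n)$. If also $\lambda_0\ge1$ and $n\ge\kappa$, the same bound holds for $D_0(C)$.*

COROLLARY 1. *Let $s\ge1$ and take suprema over $\mathcal C(M,s)$. Up to factors depending only on $M$, and on $R$ in the first line,*

$$\begin{aligned}
\sup D(C)&\asymp\min\{1,(p^{3/2}+\lambda_0^2s)/\sqrt n\}&&(\lambda_0\le R),\\
\sup D(C)&\asymp\min\{1,(p^{1/2}+\lambda_0^2s)/\sqrt n\}&&(\kappa_M\log n\le\lambda_0^2\le\sqrt n),\\
\sup D_0(C)&\asymp\min(1,\lambda_0^2s/\sqrt n)&&(\kappa_M\log(np)\le\lambda_0^2\le\sqrt n).
\end{aligned}$$

For fixed $\lambda_0>0$, the approximation is therefore uniformly valid over $\mathcal C(M,s)$ exactly when $p^3+s^2=o(n)$. The next lemma transfers the results to the limit of Yuan & Lin.

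LEMMA 2. *Let $C\in\mathcal C(M,s)$, and suppose that $\sqrt n\,|c_{ij}|\ge\kappa_M[\lambda_0\sqrt s+\{\log(np)\}^{1/2}]$ on every edge. Then $\operatorname{pr}(U_n\ne\arg\min V)\le1/n$.*

If $p$ and $C$ are fixed and $\lambda_0$ is bounded, this condition holds for large $n$. The total variation distance between $\sqrt n(\hat C-C)$ and $\arg\min V$ then has exact order $n^{-1/2}$. Since $\arg\min V$ is continuous in $\lambda_0$ for each $W$, Theorem 1 of Yuan & Lin follows, with the correction noted in §2·2.

Our upper and lower bounds need not match when $\lambda_0\to\infty$ with $\lambda_0^2<\kappa_M\log n$. Also, the lower bounds use the estimated values, so the law of the graph alone might be approximated in higher dimensions.

## 4. QUADRATIC APPROXIMATION

### 4·1. *An exact representation*

Nearby minimizers can have different zeros, so a bound on the distance between minimizers does not control total variation. We instead show that the likelihood problem and the quadratic problem have exactly the same solution at slightly different inputs, and then compare the laws of the inputs.

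Give the symmetric matrices the trace inner product, and put

$$G=C^{1/2}WC^{1/2},\qquad G_n=\sqrt n\,(C^{1/2}\bar AC^{1/2}-I).$$

In any orthonormal basis, $G$ has independent $\mathcal N(0,2)$ coordinates, and $G_n$ has the same mean and covariance. Let $\mathcal V$ be a subspace of the symmetric matrices with dimension at least $p$. Let $P$ be the orthogonal projection of all $p\times p$ matrices onto $\mathcal V$. For an orthonormal basis $(F_a)$ of $\mathcal V$, set

$$Q=\sum_aF_a^2.$$

This matrix does not depend on the basis. Since $\operatorname{tr}(Q)\ge p$, we have $\|Q\|_F\ge\sqrt p$. If $\mathcal V$ contains all symmetric matrices, then $Q=(p+1)I/2$ and $\|Q\|_F\le p^{3/2}$.

Let $h$ be a proper closed convex function that equals $+\infty$ outside $\mathcal V$, and define

$$\begin{aligned}
\Phi(w)&=\arg\min_u\ \{\tfrac12\|u\|_F^2+\operatorname{tr}(uw)+h(u)\},\\
\Psi(w)&=\arg\min_{u\succ-\sqrt nI}\{\sqrt n\operatorname{tr}(u)-n\log|I+u/\sqrt n|+\operatorname{tr}(uw)+h(u)\}.
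\end{aligned}$$

Both maps depend on $w$ only through $Pw$. The map $\Phi$ is a proximal map evaluated at $-w$, so it is 1-Lipschitz.

Now write $u=\Sigma^{1/2}U\Sigma^{1/2}$. If $h(u)$ is the penalty in (3), substitution of $K=C+U/\sqrt n$ in (1) gives

$$\Psi(G_n)=\sqrt n\,\Sigma^{1/2}(\hat C-C)\Sigma^{1/2},\qquad\Phi(G)=\Sigma^{1/2}U_n\Sigma^{1/2}.\tag{5}$$

Let $\rho(x)=x^2/(\sqrt n+x)$, with scalar functions acting on symmetric matrices through their eigenvalues. Whenever $K$ is positive definite,

$$\sqrt n\,(K^{-1}-\Sigma)=-\Sigma U\Sigma+\Sigma^{1/2}\rho(u)\Sigma^{1/2}.\tag{6}$$

LEMMA 3. *If $u=\Phi(w)\succ-\sqrt nI$, then $\Psi\{w+\rho(u)\}=u$.*

Two comparisons of inputs are needed. The first is a standard consequence of the Gaussian change-of-variables formula; see Ramer (1974) and the entropy calculation of Talagrand (1996). Zhou (2014) used a change of variables through the optimality conditions to study the lasso in linear regression.

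LEMMA 4. *Let $Y\sim\mathcal N(0,2I)$ in a Euclidean space, and let $F$ be a $1/2$-Lipschitz map of that space into itself, with Jacobian $\nabla F$. Then*

$$d_{\rm TV}\{Y+F(Y),Y\}\le|EF(Y)|+\{E\|\nabla F(Y)\|_F^2\}^{1/2}.$$

LEMMA 5. *We have $d_{\rm TV}(PG_n,PG)\le\kappa\|Q\|_F/\sqrt n$.*

For the full space, Lemma 5 is a quantitative form of the Wishart limit cited in §1. Brennan et al. (2021) study subsets of the entries when $\Sigma=I$. We need general subspaces, and use Stein's equation with Gaussian integration by parts, in the manner of Nourdin & Peccati (2012).

To apply Lemma 4, let $r$ equal $\rho$ on $[-\sqrt n/6,\sqrt n/6]$ and continue along its tangent lines outside that interval. Since $\rho'(x)=1-(1+x/\sqrt n)^{-2}$,

$$|r'(x)|\le\min\Big(\frac12,\frac{3|x|}{\sqrt n}\Big),\qquad0\le r(x)\le\frac{3x^2}{2\sqrt n},\qquad\Big|r(x)-\frac{x^2}{\sqrt n}\Big|\le\frac{\kappa|x|^3}{n}.\tag{7}$$

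LEMMA 6. *Let $\mu\in\mathcal V$ be nonrandom and $u=\Phi(G-\mu)$. Then $0\preceq E(u^2)-(Eu)^2\preceq2Q$, and*

$$d_{\rm TV}\{\Psi(G_n),u\}\le\kappa\bigg[\frac{\|Q\|_F}{\sqrt n}+\|Er(u)-\mu\|_F+\Big\{\frac{E\operatorname{tr}(Qu^2)}n\Big\}^{1/2}+\frac{E\|u\|_F^2}n\bigg].\tag{8}$$

*If $\mu=0$ and $\varepsilon=\{\|Q\|_F+\|(Eu)^2\|_F\}/\sqrt n\le1$, then each of $d_{\rm TV}\{\Psi(G_n),u\}$, $\operatorname{pr}(\|u\|>\sqrt n/6)$ and $E\|r(u)\|_F$ is at most $\kappa\varepsilon$.*

### 4·2. *Extensions*

THEOREM 3. *Let $g$ be a nonrandom proper closed convex function on the symmetric matrices. Replace the penalty in (1) by $g(K)$ and that in (3) by $ng(C+U/\sqrt n)$, and define $D(C)$ and $\beta$ accordingly. Then $D(C)\le\kappa(p^{3/2}+\beta)/\sqrt n$ for every nonsingular $\Sigma$.*

This covers weighted, group and SLOPE penalties, and sign constraints. It applies conditionally to the garrote-type estimator of Yuan & Lin if the preliminary estimate comes from an independent sample. It does not cover weights computed from $\bar A$.

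For fixed $\lambda_0>0$ and unrestricted graphs, Corollary 1 requires $p^4=o(n)$. A nonrandom shift of $W$ reduces this to $p^3=o(n)$.

THEOREM 4. *For the lasso penalty, let $B=E(U_n)$, and let $U_n^+$ minimize (3) with $W$ replaced by $W-\Sigma B\Sigma B\Sigma/\sqrt n$. For every nonsingular $\Sigma$ and every $\lambda_0\ge0$,*

$$d_{\rm TV}\{\sqrt n(\hat C-C),U_n^+\}\le\kappa(1+\lambda_0\|C\|)^2(p^3/n)^{1/2}.$$

## APPENDIX

### *Proofs*

For $Y\sim\mathcal N(0,2I)$ we use the Poincaré inequality $E|f(Y)-Ef(Y)|^2\le2E\|\nabla f(Y)\|_F^2$. For real $\ell$-Lipschitz $f$ we also use

$$\operatorname{pr}\{|f(Y)-Ef(Y)|>t\}\le2\exp\{-t^2/(4\ell^2)\}.\tag{A1}$$

Recall that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$.

*Proof of Lemma 1.* Write the penalty as $h=h_0+h_1$, where $h_1$ contains the terms with $c_{ij}\ne0$. Then $h_0$ is even. The function $h_1$ is convex and Lipschitz in $u$ with constant $\ell=\lambda_0\|C\|(2s)^{1/2}$. Let $\Phi_0$ be the map $\Phi$ for $h_0$. The first-order condition gives $\Phi(w)=\Phi_0(w+z)$ for some subgradient $z$ of $h_1$, and $\|z\|_F\le\ell$. Hence

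$$\|\Phi(w)-\Phi_0(w)\|_F\le\ell.\tag{A2}$$

Since $\Phi_0$ is odd, $E\Phi_0(G)=0$, and so $\|b\|_F\le\ell$. □

*Proof of Lemma 2.* Each entry of $U_n$ is an $M$-Lipschitz function of $G$. By Lemma 1, its mean is at most $M^2\lambda_0(2s)^{1/2}$ in absolute value. By (A1) and a union bound, with probability at least $1-1/n$ we have $|(U_n)_{ij}|<\sqrt n|c_{ij}|$ on every edge. On this event $V_n=V$ near $U_n$, so $U_n$ minimizes the strictly convex function $V$. □

*Proof of Lemma 3.* The differentiable part of the objective defining $\Psi(\tilde w)$ is strictly convex and has gradient $u-\rho(u)+\tilde w$. At $\tilde w=w+\rho(u)$ this equals $u+w$. Since $u=\Phi(w)$, the matrix $-(u+w)$ is a subgradient of $h$ at $u$. □

*Proof of Lemma 4.* The map $y\mapsto y+F(y)$ is a bi-Lipschitz bijection. Write $J=\nabla F(Y)$. By change of variables and integration by parts, the Kullback–Leibler divergence of the law of $Y+F(Y)$ from that of $Y$ is

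$$E\{\tfrac14|Y+F|^2-\tfrac14|Y|^2-\log\det(I+J)\}=E\{\tfrac14|F|^2+\operatorname{tr}(J)-\log\det(I+J)\}.$$

As $\|J\|\le1/2$, the series for the logarithm gives

$$|\operatorname{tr}(J)-\log\det(I+J)|\le\sum_{k\ge2}k^{-1}\|J\|_F^2\|J\|^{k-2}\le\|J\|_F^2.$$

By the Poincaré inequality, the divergence is at most $\frac14|EF|^2+\frac32E\|J\|_F^2$. Pinsker's inequality completes the proof. □

*Proof of Lemma 5.* We may assume that $\varepsilon=\|Q\|_F/\sqrt n\le1$, so that $p\le n$. Write $A=I+G_n/\sqrt n=X'X/n$, where $X$ is an $n\times p$ standard Gaussian matrix. Then $E\|A\|^2\le\kappa$, because $\operatorname{pr}(\|X\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). Put $Y=PG_n=\sum_aY_aF_a$.

For symmetric $B$, let $N(B)$ be the self-adjoint operator $H\mapsto P(BH)$ on $\mathcal V$. Its entries are $\operatorname{tr}(F_aBF_b)$, and therefore

$$\|N(B)\|_F^2\le\operatorname{tr}(B^2Q),\qquad E\|N(G_n)\|_F^2\le2\sum_{a,b}\|F_bF_a\|_F^2=2\|Q\|_F^2.\tag{A3}$$

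Put $L=N(A)=I+N(G_n)/\sqrt n$. Let $\chi=\chi_0(\|L-I\|_F^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1/8]$ and to zero on $[1/4,\infty)$. By (A3), $E(1-\chi)\le16\varepsilon^2$. On the support of $\chi$, the eigenvalues of $L$ are at least $1/2$.

For a function $\psi$ of $A$, let $\partial_a\psi$ be its derivative in the direction $(AF_a+F_aA)/\sqrt n$. Gaussian integration by parts along the vector field $X\mapsto XF_a$ gives

$$E(Y_a\psi)=E(\partial_a\psi).\tag{A4}$$

Also, $\partial_aY_b=2L_{ab}$ and $\partial_aL=N(AF_a+F_aA)/\sqrt n$.

Let $\varphi:\mathcal V\to[0,1]$ be smooth with compact support. Put

$$T_t\varphi(y)=E\varphi\{e^{-t}y+(1-e^{-2t})^{1/2}PG\},\qquad f=-\int_0^\infty\nabla T_t\varphi\,dt.$$

Then $f$ has bounded derivatives and solves Stein's equation

$$2\operatorname{div}f(y)-\langle y,f(y)\rangle=\varphi(y)-E\varphi(PG).$$

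Since $|\nabla T_t\varphi|\le e^{-t}(1-e^{-2t})^{-1/2}$, we have $\|f\|_F\le\pi/2$.

Apply (A4) to $\psi=\chi\{L^{-1}f(Y)\}_a$ and sum over $a$. The terms in which $f$ is differentiated add up to $2\chi\operatorname{div}f$. Rearranging the others gives

$$E[\chi\{\varphi(Y)-E\varphi(PG)\}]=E\langle\chi\alpha_1-\alpha_2-\chi\alpha_3,\,L^{-1}f(Y)\rangle,\tag{A5}$$

where the integrand vanishes outside the support of $\chi$, and

$$\alpha_1=\sum_a(\partial_aL)L^{-1}F_a,\qquad\alpha_2=\sum_a(\partial_a\chi)F_a,\qquad\alpha_3=(L-I)Y=\frac{P(G_nY)}{\sqrt n}.$$

The sum $\alpha_1$ does not depend on the basis. Evaluating it in an eigenbasis of $L$, with eigenvalues $l_a\ge1/2$, gives

$$\alpha_1=n^{-1/2}P\sum_al_a^{-1}(AF_a^2+F_aAF_a).$$

Here $0\preceq\sum_al_a^{-1}F_a^2\preceq2Q$ and $0\preceq\sum_al_a^{-1}F_aAF_a\preceq2\|A\|Q$. Thus $\|\alpha_1\|_F\le4\|A\|\varepsilon$.

For $H\in\mathcal V$ with $\|H\|_F=1$, (A3) and $\|Q\|_F\ge1$ give

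$$|\langle\alpha_2,H\rangle|\le\kappa n^{-1/2}\|N(AH+HA)\|_F\le\kappa\|A\|(\|Q\|/n)^{1/2}\le\kappa\|A\|\varepsilon.$$

For $\alpha_3$, note first that $E(G_nY)=E(Y^2)=2Q$. The $b$th coordinate of $P(G_nY)$ is $\operatorname{tr}(F_bG_nY)$. Its gradient with respect to $G_n$ is $\Gamma_b=(YF_b+F_bY)/2+P(G_nF_b)$. Its gradient with respect to $X$ is $2X\Gamma_b/\sqrt n$, so its variance is at most $4E(\|A\|\|\Gamma_b\|_F^2)$. By (A3),

$$\sum_bE\|\Gamma_b\|_F^2\le2E\operatorname{tr}(Y^2Q)+2E\|N(G_n)\|_F^2\le8\|Q\|_F^2.$$

Each entry $\xi$ of $\Gamma_b$ is a centred Gaussian quadratic form, so $E\xi^4\le15(E\xi^2)^2$. The Cauchy–Schwarz inequality then gives $E(\|A\|\xi^2)\le\kappa E\xi^2$. Adding the squared mean and the variances, we obtain $E\|\alpha_3\|_F^2\le\kappa\varepsilon^2$.

It follows from (A5) that $|E\varphi(Y)-E\varphi(PG)|\le16\varepsilon^2+\kappa\varepsilon$. The supremum over $\varphi$ is the total variation distance. □

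*Proof of Lemma 6.* The Jacobian of $\Phi$ is a contraction with range in $\mathcal V$. For a fixed vector $x$, the Poincaré inequality therefore gives

$$E|(u-Eu)x|^2\le2\sum_a|F_ax|^2=2x'Qx,$$

which is the first claim.

In an eigenbasis of $u$, with eigenvalues $x_i$, the derivative of the matrix function $r$ multiplies entry $(i,j)$ by the divided difference of $r$ at $x_i,x_j$ (Bhatia, 1997, §V.3). By (7), this function is $1/2$-Lipschitz in the Frobenius norm, and its derivative in a direction $H$ has squared norm at most $18\operatorname{tr}(u^2H^2)/n$. Summing over $H=F_a$ shows that the Jacobian $J$ of $y\mapsto r\{\Phi(y-\mu)\}$ satisfies

$$\|J\|_F^2\le18\operatorname{tr}(Qu^2)/n.\tag{A6}$$

The map $F(y)=Pr\{\Phi(y-\mu)\}-\mu$ is $1/2$-Lipschitz on $\mathcal V$. By Lemma 3, $\Psi\{PG+F(PG)\}=u$ whenever $\|u\|\le\sqrt n/6$. Applying the same map to two random elements cannot increase their total variation distance, so

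$$d_{\rm TV}\{\Psi(G_n),u\}\le d_{\rm TV}(PG_n,PG)+d_{\rm TV}\{PG,PG+F(PG)\}+\operatorname{pr}(\|u\|>\sqrt n/6).$$

Lemmas 4 and 5, (A6) and Markov's inequality now give (8).

Finally let $\mu=0$ and $\varepsilon\le1$. Then $p\le n$ and $\|E(u^2)\|_F\le2\sqrt n\,\varepsilon$. By (7) and the Cauchy–Schwarz inequality,

$$\|Er(u)\|_F\le3\varepsilon,\qquad E\operatorname{tr}(Qu^2)/n\le2\varepsilon^2,\qquad E\|u\|_F^2/n\le\sqrt p\,\|E(u^2)\|_F/n\le2\varepsilon.$$

These bound the distance and the probability. With (A6) and the Poincaré inequality, they also give $E\|r(u)\|_F^2\le81\varepsilon^2$. □

*Proof of Theorems 1(a) and 3.* Take $\mathcal V$ to be the full space and $h(u)=ng(C+C^{1/2}uC^{1/2}/\sqrt n)$. Then (5) holds and $\|Q\|_F\le p^{3/2}$. The claim follows from Lemma 6 if $\varepsilon\le1$, and is trivial otherwise. □

*Proof of Theorem 1(b).* Put $\varepsilon_0=\{(p+\sum_id_i^2)^{1/2}+\beta\}/\sqrt n$. We may assume that $\varepsilon_0$ is below any prescribed constant depending on $M$. In particular $p\le n$. Also $\lambda_0\ge1$ and $1/n\le\varepsilon_0$.

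We first confine $U_n$ to a nonrandom graph. Put $Y=\Sigma U_n\Sigma$, and let $S$ consist of the true edges and the pairs with $|Ey_{ij}|>\lambda_0/8$. The entries of $Y$ and $W$ are $M$-Lipschitz functions of $G$. By (A1), with probability at least $1-1/n$,

$$|y_{ij}|\le\lambda_0/4,\qquad|w_{ij}|\le\lambda_0/4\qquad(i\ne j,\ \{i,j\}\notin S).\tag{A7}$$

Let $\mathcal V_0$ be the space of symmetric matrices supported on $S$ and the diagonal. Let $U^S$ and $\hat C^S$ minimize (3) and (1) within $\mathcal V_0$. Under (A7), equation (4) gives $|z_{ij}|<1$ outside $S$, so $U_n\in\mathcal V_0$ and $U_n=U^S$.

Next we apply Lemma 6 to the restricted problems, with $\mathcal V=\Sigma^{1/2}\mathcal V_0\Sigma^{1/2}$. The singular value decomposition of $U\mapsto\Sigma^{1/2}U\Sigma^{1/2}$ provides orthonormal bases $(H_a)$ of $\mathcal V_0$ and $F_a=t_a^{-1}\Sigma^{1/2}H_a\Sigma^{1/2}$ of $\mathcal V$, with $t_a\ge1/M$. Hence

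$$Q\preceq M^3\Sigma^{1/2}\Big(\sum_aH_a^2\Big)\Sigma^{1/2},\qquad\sum_aH_a^2=\operatorname{diag}(1+d_i^S/2),$$

where $d_i^S$ is the degree of $i$ in $S$. Now $d_i^S\le d_i+64\lambda_0^{-2}\{(EY)^2\}_{ii}$. Since $EY=\Sigma^{1/2}b\Sigma^{1/2}$, we also have $\|(EY)^2\|_F\le M^2\beta$. Therefore $\|Q\|_F\le\kappa_M\sqrt n\,\varepsilon_0$.

Put $u^S=\Sigma^{1/2}U^S\Sigma^{1/2}$. For $\|H\|_F=1$, the variable $\langle H,u^S-\Sigma^{1/2}U_n\Sigma^{1/2}\rangle$ has variance at most 8 and vanishes with probability at least $1/2$. Its mean is thus at most 4 in absolute value, so $\|Eu^S-b\|_F\le4$. The triangle inequality for the Schatten 4-norm gives $\|(Eu^S)^2\|_F\le2\beta+32$. Lemma 6 now applies with $\varepsilon\le\kappa_M\varepsilon_0$, and yields

$$d_{\rm TV}\{\sqrt n(\hat C^S-C),U^S\}\le\kappa_M\varepsilon_0.\tag{A8}$$

It remains to compare $\hat C^S$ with $\hat C$. Let $\mathcal B$ be the set of positive definite $K$ such that $\sqrt n|(K^{-1}-\Sigma)_{ij}|\le\lambda_0/2$ for all pairs $i\ne j$ outside $S$. By (6), $C+U^S/\sqrt n\in\mathcal B$ if (A7) holds, $\|u^S\|\le\sqrt n/6$ and $M\|r(u^S)\|_F\le\lambda_0/4$. By Lemma 6 these events fail with total probability at most $\kappa_M\varepsilon_0$. Hence (A8) gives $\operatorname{pr}(\hat C^S\notin\mathcal B)\le\kappa_M\varepsilon_0$.

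Bernstein's inequality gives

$$\operatorname{pr}(\sqrt n|\bar a_{ij}-\sigma_{ij}|>\lambda_0/2)\le2\exp\{-\min(\lambda_0^2,\lambda_0\sqrt n)/(\kappa M^2)\}.\tag{A9}$$

This is at most $n^{-3}$ when $\lambda_0^2/\log n$ is large enough. If none of these events occurs and $\hat C^S\in\mathcal B$, then $\hat C^S$ satisfies (2) and equals $\hat C$. Combining this with (A8) and $\operatorname{pr}(U_n\ne U^S)\le1/n$ proves the bound. □

*Proof of Theorem 1(c).* We may assume that $\lambda_0^2\le\sqrt n$. Let $T$ be the set of nonisolated vertices, so $|T|\le2s$. If $i\ne j$ are not both in $T$, then $\sigma_{ij}=0$. By (A1) and (A9), with probability at least $1-2/n$, all such pairs satisfy $|w_{ij}|\le\lambda_0$ and $|\bar a_{ij}|\le\lambda$.

On this event, (2) and (4) are solved by block diagonal matrices formed from the solutions on $T$ and on each remaining vertex. This is the screening argument of Witten et al. (2011) and Mazumder & Hastie (2012). If $T$ is empty, we are done. Otherwise apply part (b) and Lemma 1 to the variables in $T$, using $\sum_id_i^2\le4s^2$. □

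*Proof of Theorem 2(a).* We may assume that $\hat C$ exists almost surely, since otherwise $D(C)=1$. Let

$$\mathcal E=\{K\succ0:\operatorname{tr}(K^{-1})\le\operatorname{tr}(\Sigma)\}.$$

A nonnegative definite quadratic form in centred Gaussian variables is at most its mean with probability at least $1/2$ (Székely & Bakirov, 2003). By (2), $\operatorname{tr}(\hat C^{-1})=\operatorname{tr}(\bar A)$, so $\operatorname{pr}(\hat C\in\mathcal E)\ge1/2$.

Let $K=C+U_n/\sqrt n$ and $u=\Sigma^{1/2}U_n\Sigma^{1/2}$. If $K\succ0$, then (4) and (6) give

$$\sqrt n\operatorname{tr}(K^{-1}-\Sigma)\ge\operatorname{tr}(W)+\frac{\|u\|_F^2}{M(\sqrt n+\|u\|_F)},\qquad\|u\|_F\ge\frac{\|W+\lambda_0Z\|_F}M.\tag{A10}$$

For symmetric $H$, $\operatorname{var}\{\operatorname{tr}(WH)\}\ge2M^{-2}\|H\|_F^2$. The symmetric matrix representing any one entry has squared distance at least $1/2$ from the multiples of $I$. Thus, given $\operatorname{tr}(W)$, each $w_{ij}$ is normal with variance at least $M^{-2}$.

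For the first bound, consider the $\nu=p$ events $|w_{ii}|\ge1$. For the second, consider the $\nu=p^2$ events $|w_{ij}|\ge1+R$. In the rest of this proof, constants depend on $M$ and, in the second case, on $R$. Each event has conditional probability at least some constant $q>0$, and implies that the corresponding entry of $W+\lambda_0Z$ is at least one in absolute value.

With conditional probability at least $q/2$, at least $q\nu/2$ of the events occur. The term added to $\operatorname{tr}(W)$ in (A10) is then at least $\tau=\sqrt p\,\delta/\kappa$, where $\delta=\min\{1,\nu/(np)^{1/2}\}$. Since $\operatorname{tr}(W)$ is centred normal with variance at most $2M^2p$,

$$\operatorname{pr}(K\in\mathcal E)\le\tfrac12-\tfrac12q\operatorname{pr}\{-\tau<\operatorname{tr}(W)\le0\}\le\tfrac12-\delta/\kappa.$$

Both bounds follow. □

*Proof of Theorem 2(b).* We may assume that $\lambda_0>0$ and $s\ge1$. We may also assume that $n$ exceeds a large absolute constant, since part (a) covers $D(C)$ for smaller $n$.

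Let $m\ge2$ be the largest integer with $m(m-1)/2\le s$ and $\lambda_0^2(m-1)^2\le\sqrt n$. Put $a=\lambda_0(m-1)$ and $\delta=a^2/\sqrt n$. By maximality,

$$\tfrac14\min(1,\lambda_0^2s/\sqrt n)\le\delta\le1.$$

Let $J$ be the $m\times m$ matrix of ones, $C_1=I+J/m$ and $C=\operatorname{diag}(C_1,I)\in\mathcal C(2,s)$. Let $v$ have its first $m$ entries equal to $m^{-1/2}$ and the others zero, so that $Cv=2v$. Consider

$$\mathcal E=\{K:v'Kv\ge2/(1+2a/\sqrt n)\}.$$

By (2), $(v'\hat Cv)^{-1}\le v'\hat C^{-1}v\le v'\bar Av+a/\sqrt n$. As $2nv'\bar Av\sim\chi_n^2$, it follows that $\operatorname{pr}(\hat C\in\mathcal E)\ge1/2$.

The objective (3) separates over the blocks. Let $W_1$ be the leading block of $W$. By (4), the leading block of $U_n$ equals

$$U_1=-C_1\{W_1+\lambda_0(J-I)\}C_1,$$

provided that all off-diagonal entries of $U_1$ exceed $-\sqrt n/m$. These entries are normal with variance at most 3. Their means are at most $4\lambda_0\le\sqrt n/(2m)$ in absolute value, because $\lambda_0m\le2n^{1/4}$. By Markov's inequality for fourth moments, the proviso fails with probability $\pi_0\le\kappa m^6/n^2$.

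When the proviso holds, $v'U_nv=-4(\xi+a)$, where $\xi=v'Wv\sim\mathcal N(0,1/2)$. Then $C+U_n/\sqrt n\in\mathcal E$ forces

$$\xi\le-2a^2/(\sqrt n+2a)\le-2\delta/3.$$

Since $\mathcal E$ involves only the leading block, $D(C)\ge D_0(C)\ge\delta/\kappa-\pi_0$.

If $\lambda_0\ge1$, then $m\le2a$ and $\pi_0\le\kappa\delta/\sqrt n$, which proves both claims for large $n$. If $\lambda_0<1$, part (a) gives $\pi_0\le\kappa\min\{1,(p^3/n)^{1/2}\}\le\kappa D(C)$, and the claim for $D(C)$ follows. □

*Proof of Corollary 1.* The upper bounds follow from Theorem 1, Lemma 1 and $\sum_id_i^2\le4s^2$. The lower bounds follow from Theorem 2. In the first line, if $\lambda_0^2>\sqrt n$, then $n<R^4$ and Theorem 2(a) suffices. In the third line, the stated range forces $\lambda_0\ge1$ and $n\ge\kappa$. □

*Proof of Theorem 4.* Put $\ell=1+\lambda_0\|C\|$, and assume that $\varepsilon=\ell^2(p^3/n)^{1/2}\le1$. Take $\mathcal V$ to be the full space and $\mu=b^2/\sqrt n$. Then $u=\Phi(G-\mu)=\Sigma^{1/2}U_n^+\Sigma^{1/2}$.

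Lemma 1 gives $\|b\|_F\le\ell p$, so $\|Eu-b\|_F\le\|\mu\|_F\le\sqrt p$. By (A2) and $\Phi_0(0)=0$, we have $\|u\|_F\le\|G\|_F+\sqrt p+\ell p$. Hence $E\|u\|_F^k\le\kappa(\ell p)^k$ for $k=2,3$. The first claim of Lemma 6 gives

$$\|E(u^2)-b^2\|_F\le2\|Q\|_F+\|(Eu)^2-b^2\|_F\le\kappa\ell p^{3/2}.$$

By (7),

$$\|Er(u)-\mu\|_F\le\kappa(\ell p^{3/2}/\sqrt n+\ell^3p^3/n)\le\kappa\varepsilon.$$

Since $Q=(p+1)I/2$, the other terms in (8) are also at most $\kappa\varepsilon$. □
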